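\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,dsfont,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\one}{\mathds{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Rk}{\mathfrak{R}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title{The price of an unknown noise law\\ for prediction intervals with controlled length}
\author{Claude}
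\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study prediction intervals with constrained expected length in the heteroscedastic regression $Y=f(X)+\sigma(X)\varepsilon$ when the law of $\varepsilon$ is unknown. For an arbitrary model of the design, $f$ and $\sigma$, we build one procedure that competes, at every unimodal noise density, with the minimax procedure that knows this density. We only require a bound on the density and on a moment of some positive order. The comparison has leading constant one and gives up an arbitrarily small fraction of the sample. Its remainder is of order $n^{-1/3}$ and depends neither on the model nor on the dimension. This order is optimal, already for Lipschitz scale functions of one variable. For smoother scale functions, not knowing the noise costs a power of $n$. As an application, we determine the minimax rate under unknown unimodal noise. It is $n^{-\beta/(\beta+d)}+n^{-\gamma/(2\gamma+d)}$ when $f$ is $\beta$-H\"older and $\log\sigma$ is $\gamma$-H\"older in dimension $d\ge\gamma$.
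\end{abstract}

\section{Introduction}

A prediction interval (PI) is useful when it is both short and likely to contain the response. Denis, Hebiri and Zaoui~\cite{DHZ} fix a budget $\ell$ for its expected length and look for the smallest error rate. They work in the regression model
\begin{equation}\label{eq:model}
Y=f(X)+\sigma(X)\,\varepsilon ,
\end{equation}
with $\varepsilon$ Gaussian and independent of $X$. The optimal PI is then an explicit function of $f$ and $\sigma$, and they obtain rates of convergence for its plug-in estimate. They leave non-Gaussian heteroscedastic models, in particular in high dimension, as a direction for further work.

The law of the noise enters this problem twice. It determines the target, which is a level set of the conditional density. It also determines how well $f$ and $\sigma$ can be learned: a jump in the noise density can change the exponent of the rate. Each noise law thus has its own minimax risk, and for most laws and models this risk is not known.

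We ask how much is lost by not knowing the law. Since the noise is never observed, and residuals are a poor substitute for it in a rich model, one might expect the loss to grow with the complexity of the model. We show that it is bounded independently of the model, and we find its exact worst-case order.

\paragraph*{Main contributions.}
Let $\cM$ be any set of triples (design, $f$, $\sigma$). Let $\Rk_n(\cM,g)$ be the minimax excess risk from $n$ observations when the noise density $g$ is known. Theorem~\ref{thm:main} gives, for each $\delta\in(0,1/2]$, a single procedure $\hat\Gamma$ such that
\begin{equation}\label{eq:intro}
\sup_{\cM}\E\big[\cE(\hat\Gamma)\big]\le \Rk_{\lceil(1-\delta)n\rceil}(\cM,g)+\frac{C}{\delta}\,n^{-1/3}
\end{equation}
for every unimodal $g$ satisfying Assumption~\ref{ass:noise}. Nothing is assumed about $\cM$, the density need not be symmetric or continuous, and the control of the length is distribution-free. Whenever the known-noise risk is asymptotic to a multiple of $n^{-a}$ with $a<1/3$, it can therefore be attained without knowing the noise, with its exact constant.

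Theorem~\ref{thm:lower} shows that $n^{-1/3}$ cannot be replaced by $o(n^{-1/3})$, even in the one-dimensional Lipschitz setting of~\cite{DHZ}. Moreover, for each $a\in(1/3,1/2)$ there are a H\"older model and a family of unimodal densities on which every procedure suffers a risk of order $n^{-a}$, although each density of the family allows a polynomially faster rate when it is known.

Inequality~\eqref{eq:intro} also reduces questions about unknown noise to questions about known noise. We use it to find the minimax rate over H\"older classes (Theorem~\ref{thm:holder}) and to treat sparse high-dimensional models. Theorem~\ref{thm:general} covers noise classes that are not unimodal.

\paragraph{Related works.}
Learning under a length budget also appears in~\cite{RMY}. That paper and~\cite{Chen,Gao} compare the output with the best member of a restricted family of sets. The optimality results of~\cite{LW,CWZ} rest on estimation of the conditional density or distribution function. None of these works compares with a statistician who knows the noise.

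Adaptation to the noise goes back to Stein, Stone and Bickel~\cite{Stein,Stone,Bickel}, whose theory is asymptotic and concerns regular finite-dimensional parameters. In nonparametric regression, lists of regular error laws are handled in~\cite{Yang,ZY}. The $\rho$-estimators of~\cite{BBS} allow irregular errors and have Hellinger risk bounds in terms of the dimension of the model. Such bounds do not by themselves give the minimax risk of a decision problem at each noise law. Finite-sample adaptation to irregular noise is known for location estimation~\cite{KXZ,CV} and linear regression~\cite{CS}, mainly for symmetric log-concave laws and their mixtures, up to logarithmic factors. Compton and Valiant~\cite{CV} also show that it fails for symmetric unimodal laws. These results concern estimation of a parameter, whereas we use the fact that the risk of a PI can be measured on held-out data. We know of no earlier adaptation theorem for arbitrary models with a sharp remainder.

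Several tools are borrowed. Running a learner on many modified copies of the data and validating the results is the idea behind the reduction of~\cite{HKLM}. Lemma~\ref{lem:sampling} is a form of rejection sampling, as used in channel simulation~\cite{HJMR}. Our lower bound uses densities with randomly placed steps, as in~\cite{CV}, together with Ingster's second moment method~\cite{IS}.

\paragraph{Outline of the paper.}
Section~\ref{sec:framework} sets the framework. Section~\ref{sec:procedure} presents the procedure, its guarantees, the matching lower bound and explicit rates. Section~\ref{sec:ext} gives extensions and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{General framework}\label{sec:framework}

The feature $X$ takes values in a measurable space and has law $P_X$. In~\eqref{eq:model}, $f$ and $\sigma>0$ are measurable, and $\varepsilon$ is independent of $X$ with density $g$. We write $\theta=(P_X,f,\sigma)$, $P_{\theta,g}$ for the law of $(X,Y)$, and $p(y|x)$ for the conditional density. A \emph{model} $\cM$ is any nonempty set of triples $\theta$.

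\subsection{Assumptions}

Fix $B\ge2$. The main theorem uses only the following two assumptions.

\begin{assumption}\label{ass:noise}
The noise density satisfies $g\le B$ and $\int|z|^{1/B}g(z)\,dz\le B$.
\end{assumption}

\begin{assumption}[Unimodality]\label{ass:uni}
For some $z_0$, $g$ is nondecreasing on $(-\infty,z_0]$ and nonincreasing on $[z_0,\infty)$.
\end{assumption}

We call $\cU_B$ the class of such densities. For large $B$ it contains the standard Gaussian, uniform, exponential and Cauchy densities. Unimodality is what makes the level sets of $p(\cdot|x)$ intervals.

Let $h(g,g')=\|\sqrt g-\sqrt{g'}\|_2$ be the Hellinger distance, so that $\TV\le h$. For a class $\cG$ of densities, $\mathsf H(\cG,\eta)$ is the logarithm of the least number of sets of $h$-diameter at most $\eta$ that cover $\cG$. We say that $\eta$ is a \emph{resolution} of $\cG$ at sample size $n\ge2$ if
\begin{equation}\label{eq:resolution}
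\mathsf H(\cG,\eta)\le n\eta^2\qquad\text{and}\qquad \eta\ge \frac{\log n}{\sqrt n}.
\end{equation}
The first condition is the usual entropy condition for estimating $g$ from $n$ direct observations of $\varepsilon$. By Lemma~\ref{lem:unimodal}, $\cU_B$ has a resolution of order $n^{-1/3}$. Its log-concave members have one of order $n^{-2/5}$, since their entropy is $O(\eta^{-1/2})$~\cite{KS}.

\subsection{Prediction interval with expected length}

A \emph{predictor} assigns a set $\Gamma(x,\zeta)\subset\R$ to each $x$, where $\zeta$ is independent auxiliary randomness. Predictors and procedures are always assumed jointly measurable. With $L$ the Lebesgue measure, put
\[
\err(\Gamma)=\Prob\big(Y\notin\Gamma(X,\zeta)\big),\qquad \cL(\Gamma)=\E\big[L(\Gamma(X,\zeta))\big].
\]
Fix $\ell>0$. We call $\Gamma$ \emph{feasible} if $\cL(\Gamma)\le\ell$, and $\err^*$ is the smallest error rate of a feasible predictor. By the Neyman--Pearson lemma (compare~\cite[Proposition~1]{DHZ}), there are a \emph{multiplier} $\lambda^*\in[0,1/\ell]$ and a feasible $\Gamma^*$ such that
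\begin{equation}\label{eq:oracle}
\{y:p(y|x)>\lambda^*\}\subset\Gamma^*(x,\zeta)\subset\{y:p(y|x)\ge\lambda^*\},\qquad \lambda^*\big(\ell-\cL(\Gamma^*)\big)=0 .
\end{equation}
For any such pair and any $\Gamma$ of finite expected length, writing $p=(p-\lambda^*)+\lambda^*$ gives
\begin{equation}\label{eq:identity}
\err(\Gamma)-\err(\Gamma^*)=\E\int_{\Gamma\triangle\Gamma^*}|p(y|X)-\lambda^*|\,dy+\lambda^*\big(\ell-\cL(\Gamma)\big).
\end{equation}
In particular $\err(\Gamma^*)=\err^*$.

\subsection{Measures of performance}

A predictor that exceeds the budget becomes feasible if its output is replaced by the empty set with probability $1-\ell/\cL(\Gamma)$. We charge this probability and define the excess risk
\[
\cE_{\theta,g}(\Gamma)=\err(\Gamma)+\big(1-\ell/\cL(\Gamma)\big)_+-\err^*\in[0,2].
\]
For a feasible predictor it is the excess error rate. The integral in~\eqref{eq:identity} is the excess risk $\cE_\ell$ of~\cite{DHZ}. Thus $\cE_\ell\le\cE$ for feasible predictors, and $\cE\le\cE_\ell+|\cL-\ell|/\ell$ in general. Since $\cL$ depends only on the design,
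\begin{equation}\label{eq:cont}
|\cE_{\theta,g}(\Gamma)-\cE_{\theta',g'}(\Gamma)|\le2\TV(P_{\theta,g},P_{\theta',g'})
\end{equation}
whenever $\theta$ and $\theta'$ have the same design.

A \emph{procedure} maps an i.i.d.\ labeled sample to a predictor, possibly at random. The minimax risk from $n$ observations is
\[
\Rk_n(\cM,\cG)=\inf_{\hat\Gamma}\ \sup_{\theta\in\cM,\ g\in\cG}\E_{\theta,g}\big[\cE_{\theta,g}(\hat\Gamma)\big].
\]
Our benchmark is the \emph{known-noise risk} $\Rk_n(\cM,g)=\Rk_n(\cM,\{g\})$.

\section{Data-driven procedure}\label{sec:procedure}

We cover the noise class by small cells and attach to each cell a procedure designed for one density $g_j$ in it. The difficulty is that this procedure has no guarantee under the true density $g$. At Hellinger distance $n^{-1/3}$, samples of size $n$ from $g$ and from $g_j$ are almost mutually singular.

However, a sample with noise $g$ \emph{contains} a slightly smaller sample with noise $g_j$. It is obtained by keeping observation $i$ with probability proportional to $g_j(\varepsilon_i)/g(\varepsilon_i)$. We cannot perform this thinning, because we know neither $\varepsilon_i$ nor $g$. But it is close enough to uniform thinning that $\exp(O(nh^2(g,g_j)))$ blind attempts reproduce it. A good attempt can then be found on held-out data, at a cost of order $h(g,g_j)$.

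\subsection{Empirical prediction interval}\label{sec:algo}

Let $\cG\subset\cU_B$ have resolution $\eta$ and let $\delta\in(0,1/2]$. We have $n$ labeled and $N\ge0$ unlabeled observations. Put
\[
\tau=\delta/8,\qquad m=\lceil(1-\delta)n\rceil,\qquad v=\lceil\tau n\rceil,\qquad T=\big\lceil n^2\exp(5n\eta^2/\tau)\big\rceil .
\]
If $\eta>\tau$, we output the empty predictor, and all bounds below are trivial. Assume $\eta\le\tau$. Lemma~\ref{lem:cells} partitions $\cG$ into cells $\cK_1,\dots,\cK_J$, with $\log J\le Cn\eta^2/\tau$, such that any $g,g'$ in the same cell satisfy
\begin{equation}\label{eq:cells}
h(g,g')\le\eta,\qquad \int\big(g'-(1+\tau)g\big)_+\le 5n^{-2}.
\end{equation}
For each $j$, fix a density $g_j\in\cK_j$ and a procedure $\cA_j$ that takes $m$ observations.

\paragraph*{Step 1 -- Splitting.}
Set aside $v$ labeled observations for calibration and $v$ for validation. The other $n-2v$ form the training sample. Add the unlabeled observations to the calibration sample.

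\paragraph*{Step 2 -- Subsampling.}
Draw $T$ independent subsets of the training sample, each keeping every observation independently with probability $q=1/(1+\tau)$. Run every $\cA_j$ on the first $m$ observations of every subset. A subset with fewer than $m$ observations yields the empty predictor. This gives $JT$ candidates.

\paragraph*{Step 3 -- Length calibration.}
Let $w=\log(2JT)+n\eta^2$ and $\rho=\sqrt{w/(2(v+N))}$. For each candidate, let $\hat H$ be the empirical distribution function of the lengths of its outputs on the calibration features, and let
\[
\hat b=\max\Big\{b\in[0,1]:\ \int_0^b\hat H^{-1}(s)\,ds\le\ell\Big\}.
\]
If $\hat b\le2\rho$, replace the candidate by the empty predictor. Otherwise choose $\phi(z)=\one_{\{z<a\}}+a'\one_{\{z=a\}}$, with $a'\in[0,1]$, such that $\int\phi\,d\hat H=\hat b-2\rho$. The \emph{trimmed} candidate keeps an output of length $z$ with probability $\phi(z)$ and otherwise returns the empty set.

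\paragraph*{Step 4 -- Selection.}
Let $\hat\Gamma$ be a trimmed candidate with the fewest errors on the validation sample.

\subsection{Theoretical guarantees}

The length constraint holds whether or not the data follow~\eqref{eq:model}.

\begin{proposition}\label{prop:length}
For every distribution of $(X,Y)$, $\cL(\hat\Gamma)\le\ell$ with probability at least $1-e^{-n\eta^2}$.
\end{proposition}

The next result holds for arbitrary base procedures and involves no model.

\begin{proposition}\label{prop:blackbox}
For every $\theta$, every $j$ and every $g\in\cK_j$,
\[
\E_{\theta,g}\big[\cE_{\theta,g}(\hat\Gamma)\big]\le\E_{\theta,g_j}\big[\cE_{\theta,g_j}(\cA_j)\big]+C\,\frac\eta\delta ,
\]
where $C$ depends only on $B$.
\end{proposition}

On the right-hand side, $\cA_j$ is evaluated on $m$ observations whose noise density is exactly $g_j$. Given a model $\cM$, we now take for $g_j$ nearly the easiest density of its cell. That is, we choose $g_j$ and $\cA_j$ such that
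\begin{equation}\label{eq:choice}
\sup_{\theta\in\cM}\E_{\theta,g_j}\big[\cE_{\theta,g_j}(\cA_j)\big]\le\inf_{g\in\cK_j}\Rk_m(\cM,g)+\frac1n .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\cM$ be any model and let $\cG\subset\cU_B$ have resolution $\eta$. With the choice~\eqref{eq:choice} and any $N\ge0$, for every $g\in\cG$,
\[
\sup_{\theta\in\cM}\E_{\theta,g}\big[\cE_{\theta,g}(\hat\Gamma)\big]\le\Rk_{\lceil(1-\delta)n\rceil}(\cM,g)+C\,\frac{\eta}{\delta}.
\]
For $\cG=\cU_B$ the last term can be taken to be $Cn^{-1/3}/\delta$. The constant $C$ depends only on $B$.
\end{theorem}

Take $\cG=\cU_B$ and $\delta=1/\log n$. At every $g$ for which $\Rk_n(\cM,g)\sim c_g n^{-a_g}$ with $a_g<1/3$, the risk of $\hat\Gamma$ is then $(1+o(1))\Rk_n(\cM,g)$. Both the exponent and the constant may vary with $g$.

The theorem remains true if the benchmark may use an independent unlabeled sample, or $P_X$ itself, provided the $\cA_j$ receive the same information. The proof is unchanged.

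We turn to optimality. Let $\Sigma(\gamma,r)$ be the ball of radius $r$ in the H\"older space of order $\gamma$ on $[0,1]^d$, whose norm dominates the supremum norm. Let $\cM_0$ be the model in which $X$ is uniform on $[0,1]^d$, $f=0$ and $\log\sigma\in\Sigma(\gamma,r)$.

\begin{theorem}\label{thm:lower}
Let $\gamma>0$, $n^{-1/2}\le r\le1$, and let $B$ be large enough in terms of $\ell$. Put
\[
t_n=r^{d/(2\gamma+d)}\,n^{-\gamma/(2\gamma+d)}.
\]
There is a family $\cG^\circ\subset\cU_B$, depending on $n$, with the following properties.
\begin{enumerate}
\item[(i)] $\Rk_n(\cM_0,\cG^\circ)\ge c\,t_n$.
\item[(ii)] If $\gamma\ge d$, then for every $g\in\cG^\circ$ and every $1\le m\le n$,
\[
\Rk_m(\cM_0,g)\le C\,\frac nm\,\big(n^{1/3}t_n\big)^{3/10}\,t_n .
\]
\end{enumerate}
The positive constants $c$ and $C$ depend only on $\gamma$ and $d$.
\end{theorem}

For $\gamma=d$ we have $t_n=(r/n)^{1/3}$, and the bound in (ii) is $C(n/m)r^{1/10}t_n$. Fix $r$ small. Then every procedure exceeds $\Rk_{\lceil n/2\rceil}(\cM_0,g)$ by a constant times $n^{-1/3}$ at some unimodal $g$. Hence \emph{the remainder $n^{-1/3}$ of Theorem~\ref{thm:main} has the optimal order}, and this is already so for a Lipschitz scale function on $[0,1]$.

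For $\gamma>d$, the ratio of the two bounds is a power of $n$, and the exponent of $t_n$ ranges over $(1/3,1/2)$. The design is known in $\cM_0$, so unlabeled data cannot remove this obstruction.

\subsection{Rates of convergence}

The remainder improves under the margin condition used in~\cite{DHZ}, provided that enough unlabeled data are available.

\begin{assumption}[Margin]\label{ass:margin}
For some $\alpha,c_0,t_0>0$ and all $0<t\le t_0$,
$\ \E\int\one_{\{|p(y|X)-\lambda^*|\le t\}}\,dy\le c_0t^\alpha$.
\end{assumption}

\begin{proposition}\label{prop:margin}
In the setting of Theorem~\ref{thm:main}, if $\theta\in\cM$ and $g\in\cG$ satisfy Assumption~\ref{ass:margin}, the same procedure satisfies
\[
\E_{\theta,g}\big[\cE_{\theta,g}(\hat\Gamma)\big]\le2\,\Rk_m(\cM,g)+C\Big(\frac\eta\delta\Big)^{\frac{2+2\alpha}{2+\alpha}}+C\,\frac\eta\delta\sqrt{\frac n{n+N}},
\]
where $C$ depends on $B,\ell,\alpha,c_0,t_0$.
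\end{proposition}

For $\alpha=1$ and large $N$, the remainder has order $n^{-4/9}$ for unimodal noise and $n^{-8/15}$ for log-concave noise.

\paragraph*{Explicit rates.}
Let $\cF$ and $\cS$ be classes of functions bounded by one. Let $\cM(\cF,\cS)$ be the model with $f\in\cF$, $\log\sigma\in\cS$ and an arbitrary design. Write $H_\cF(\nu)$ for one plus the logarithm of the size of a smallest $\nu$-net of $\cF$ in supremum norm, and define $H_\cS$ likewise.

\begin{proposition}\label{prop:known}
For $g\in\cU_B$, $n\ge3$, $\nu\in(0,1]$ and any integer $k\ge0$,
\[
\Rk_n\big(\cM(\cF,\cS),g\big)\le C\left[\nu+\sqrt{\frac{H_\cS(\nu)+\log n}{n}}+2^{-k}+\sum_{i=0}^k\left(\sqrt{\frac{2^{-i}H_\cF(2^{-i})}{n}}+\frac{H_\cF(2^{-i})}{n}\right)\right],
\]
where $C$ depends only on $B$.
\end{proposition}

\begin{theorem}\label{thm:holder}
Let $\beta>0$, $0<\gamma\le d$, and let $B$ be large enough in terms of $\ell$. For $\cM=\cM(\Sigma(\beta,1),\Sigma(\gamma,1))$,
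\[
\Rk_n(\cM,\cU_B)\asymp n^{-\beta/(\beta+d)}+n^{-\gamma/(2\gamma+d)},
\]
with constants depending on $\beta,\gamma,d,B,\ell$. The procedure of Theorem~\ref{thm:main}, with $\delta$ fixed, attains this rate.
\end{theorem}

Location and scale play different roles here. An error in $f$ costs most when the noise density is steep at the ends of the interval, but steepness also makes $f$ easier to estimate. The result is the rate of boundary estimation~\cite{KT}. An error in $\sigma$ costs most when the density is flat, and flatness brings no such compensation.

For Lipschitz functions the worst-case rate is $n^{-1/(d+2)}$. For Gaussian noise, under a margin condition and a regular design, the leading term in~\cite[Theorem~2]{DHZ} is $n^{-(1+\alpha)/(d+2)}$ up to logarithms. This gap is the reason to compare at each noise law, as Theorem~\ref{thm:main} does.

\paragraph*{High dimension.}
Let $X\in[-1,1]^d$. Let $f$ and $\log\sigma$ be linear, each with at most $s$ nonzero coefficients and $\ell_1$-norm at most one. Both entropies are at most $Cs\log(2d/\nu)$. Proposition~\ref{prop:known} with $\nu\asymp2^{-k}\asymp1\wedge\sqrt{s\log(dn)/n}$ and Theorem~\ref{thm:main} give the excess risk
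\[
C\Big(\sqrt{s\log(dn)/n}+n^{-1/3}\Big)
\]
for every design and every $g\in\cU_B$.

\section{Extensions}\label{sec:ext}

\subsection{Beyond unimodal noise}

Without unimodality the optimal set need not be an interval, and the second part of~\eqref{eq:cells} is not available. Subsampling alone then cannot produce a sample with noise $g_j$. It is enough to perturb a few labels as well.

\begin{theorem}\label{thm:general}
Let $\cG$ be any class of densities satisfying Assumption~\ref{ass:noise}, with resolution $\eta$. Let $\cM$ be any model in which $1/B\le\sigma\le B$. For each $\delta\in(0,1/2]$ there is a procedure $\hat\Gamma$ that satisfies Proposition~\ref{prop:length} and, for every $g\in\cG$,
\[
\sup_{\theta\in\cM}\E_{\theta,g}\big[\cE_{\theta,g}(\hat\Gamma)\big]\le\Rk_{\lceil(1-\delta)n\rceil}(\cM,g)+C\,\frac{\eta\sqrt{\log n}}{\delta},
\]
where $C$ depends only on $B$.
\end{theorem}

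\subsection{Other prediction problems}

The proof of Proposition~\ref{prop:blackbox} uses the noise variables only in the analysis, and never uses the form of~\eqref{eq:model}. With Step~3 omitted, it proves Theorem~\ref{thm:main} for any model $Y=F(X,\varepsilon)$ with $\varepsilon$ independent of $X$, and for the excess risk of any prediction loss with values in $[0,1]$. Binary regression with an unknown link, $Y=\one_{\{f(X)>\varepsilon\}}$, is one example. We claim optimality of the remainder only for prediction intervals.

\section{Conclusion}\label{sec:concl}

For prediction intervals with controlled length, knowledge of a unimodal noise law is worth at most a small fraction of the sample and an excess risk of order $n^{-1/3}$, in any model. This order is attained in a standard smoothness class.

The result is statistical rather than computational. For fixed $\delta$ the procedure calls its base procedures $\exp(O(n^{1/3}))$ times, and the choice~\eqref{eq:choice} is not explicit. We do not know for which models the same guarantee is possible in polynomial time, nor whether $n^{-2/5}$ is the optimal remainder for log-concave noise.

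\begin{thebibliography}{99}\small
\bibitem{BBS} Y. Baraud, L. Birg\'e and M. Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.}, 207, 2017.
\bibitem{Bickel} P. Bickel. On adaptive estimation. \emph{Ann. Statist.}, 10, 1982.
\bibitem{Birge} L. Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42, 2006.
\bibitem{Chen} H. Chen, Z. Huang, H. Lam, H. Qian and H. Zhang. Learning prediction intervals for regression: generalization and calibration. \emph{AISTATS}, 2021.
\bibitem{CWZ} V. Chernozhukov, K. W\"uthrich and Y. Zhu. Distributional conformal prediction. \emph{PNAS}, 118, 2021.
\bibitem{CS} S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.
\bibitem{CV} S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv preprint, 2025.
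\bibitem{DHZ} C. Denis, M. Hebiri and A. Zaoui. Prediction intervals with controlled length in the heteroscedastic Gaussian regression. arXiv:2209.03589, 2022.
\bibitem{Gao} C. Gao, L. Shan, V. Srinivas and A. Vijayaraghavan. Volume optimality in conformal prediction with structured prediction sets. arXiv:2502.16658, 2025.
\bibitem{HJMR} P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. \emph{IEEE Trans. Inform. Theory}, 56, 2010.
\bibitem{HKLM} M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Realizable learning is all you need. \emph{COLT}, 2022.
\bibitem{IS} Yu. Ingster and I. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{KXZ} Y.-C. Kao, M. Xu and C.-H. Zhang. Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. \emph{COLT}, 2024.
\bibitem{KS} A. Kim and R. Samworth. Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.}, 44, 2016.
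\bibitem{KT} A. Korostelev and A. Tsybakov. \emph{Minimax Theory of Image Reconstruction}. Springer, 1993.
\bibitem{LW} J. Lei and L. Wasserman. Distribution-free prediction bands for non-parametric regression. \emph{J. R. Stat. Soc. B}, 76, 2014.
\bibitem{Massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18, 1990.
\bibitem{RMY} N. Rosenfeld, Y. Mansour and E. Yom-Tov. Discriminative learning of prediction intervals. \emph{AISTATS}, 2018.
\bibitem{Stein} C. Stein. Efficient nonparametric testing and estimation. \emph{Proc. Third Berkeley Symp.}, 1956.
\bibitem{Stone} C. Stone. Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.}, 3, 1975.
\bibitem{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{VW} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
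\bibitem{Yang} Y. Yang. Adaptive regression by mixing. \emph{J. Amer. Statist. Assoc.}, 96, 2001.
\bibitem{ZY} B. Zhao and Y. Yang. Minimax rates of convergence for nonparametric location-scale models. arXiv:2307.01399, 2023.
\end{thebibliography}

\newpage
\appendix
\section*{Appendix}

Section~\ref{app:tech} collects four lemmas. Sections~\ref{app:main} and~\ref{app:ext} prove the results of Sections~\ref{sec:procedure} and~\ref{sec:ext}. The positive constants $c,C$ may change from line to line, and depend only on the parameters allowed in the statement being proved.

\section{Technical results}\label{app:tech}

We use the following classical facts.
\begin{enumerate}
\item[(F1)] An empirical distribution function based on $n$ observations is at uniform distance more than $\rho$ from its mean with probability at most $2e^{-2n\rho^2}$~\cite{Massart}.
\item[(F2)] Monotone functions from an interval $I$ to $[0,b]$ have $L_2(I)$-entropy at most $Cb\sqrt{L(I)}/\nu$ at radius $\nu$. The ball $\Sigma(\gamma,r)$ has supremum-norm entropy at most $C(r/\nu)^{d/\gamma}$~\cite[Theorems~2.7.5 and~2.7.1]{VW}.
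\item[(F3)] Given a finite set $\mathcal Q$ of laws and $m$ i.i.d.\ observations from any law $P$, there is an estimator $\hat P\in\mathcal Q$ with $\E h^2(P,\hat P)\le C[\min_{Q\in\mathcal Q}h^2(P,Q)+(1+\log|\mathcal Q|)/m]$~\cite{Birge}.
\end{enumerate}

\begin{lemma}\label{lem:unimodal}
We have $\mathsf H(\cU_B,\eta)\le C/\eta$. Moreover, if $g\in\cU_B$ and $|u|,|u'|\le1$, the laws of $a+e^u\varepsilon$ and $a'+e^{u'}\varepsilon$ are at total variation distance at most $C(|a-a'|+|u-u'|)$.
\end{lemma}

\begin{proof}
Let $A_0=(2B)^B$. By Markov's inequality, $[-A_0,A_0]$ has mass at least $1/2$, so $g\ge1/(4A_0)$ at one of its points. The same bound holds between that point and $z_0$, whence $|z_0|\le5A_0$. For $|z|\ge10A_0$, monotonicity gives $g(z)|z|/2\le\Prob(|\varepsilon|\ge|z|/2)$. Thus $g(z)\le C(1+|z|)^{-1-1/B}$ for all $z$.

Split $\R$ into $[-1,1]$ (index $i=0$) and the intervals $\pm(2^{i-1},2^i]$, $i\ge1$. On an interval $I$ of index $i$, $\sqrt g$ is a difference of two monotone functions with values in $[0,b]$, where $b\sqrt{L(I)}\le C2^{-i/(2B)}$. Approximate it there to accuracy $c\eta2^{-i/(4B)}$ in $L_2(I)$. For small $c$ the total error is at most $\eta/2$. By (F2) the entropies sum to at most $C/\eta$, and only finitely many of them are nonzero.

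For the second claim, unimodality gives $\int|dg|\le2B$ and $\int|z|\,|dg|\le1+2B|z_0|$. It remains to use the inequalities
\[
\|g(\cdot+s)-g\|_1\le|s|\int|dg|,\qquad\|e^sg(e^s\cdot)-g\|_1\le|s|\Big(1+\int|z|\,|dg|\Big).
\]
They follow by differentiating in $s$ when $g$ is smooth, and by mollification in general.
\end{proof}

\begin{lemma}\label{lem:cells}
If $\cG\subset\cU_B$ has resolution $\eta\le\tau\le1/16$, then it has a partition into $J$ cells satisfying~\eqref{eq:cells}, with $\log J\le Cn\eta^2/\tau$.
\end{lemma}

\begin{proof}
Let $A=(Bn^2)^B$, so that $\Prob(|\varepsilon|>A)\le n^{-2}$. Let $\lambda_i=B(1+\tau)^{-i}$, and let $k\le C\log n/\tau$ be the first index with $\lambda_k\le1/(An^2)$. For $1\le i\le k$, the set $\{g>\lambda_i\}\cap[-A,A]$ is an interval. Record whether it is empty and, if not, its endpoints rounded down to a grid of mesh $1/(Bkn^2)$. Since $\tau\ge\log n/\sqrt n$, the logarithm of the number of possible records is at most $C\log^2n/\tau\le Cn\eta^2/\tau$.

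Suppose $g$ and $g'$ have the same record. Outside a set of Lebesgue measure $2/(Bn^2)$, their $k$ intervals agree. At a remaining point of $[-A,A]$ where $g'>\lambda_k$, both densities lie in the same interval $(\lambda_i,\lambda_{i-1}]$, so $g'\le(1+\tau)g$. Hence
\[
\int\big(g'-(1+\tau)g\big)_+\le n^{-2}+2A\lambda_k+B\cdot\frac{2}{Bn^2}\le5n^{-2}.
\]
Intersect this partition with one into at most $e^{n\eta^2}$ sets of diameter at most $\eta$.
\end{proof}

\begin{lemma}\label{lem:sampling}
Let $P\ll Q$ be probability measures, $\Lambda>0$, and let $S_1,\dots,S_T$ be i.i.d.\ with law $Q$, where $T\ge n\Lambda$. For any measurable $\Psi$ with values in $[0,2]$,
\[
\E\min_{t\le T}\Psi(S_t)\le\int\Psi\,dP+2P\Big(\frac{dP}{dQ}>\Lambda\Big)+2e^{-n}.
\]
\end{lemma}

\begin{proof}
Let $p_0=P(dP/dQ>\Lambda)$, $a\in[0,2]$ and $x=(P(\Psi\le a)-p_0)_+$. Then $Q(\Psi\le a)\ge x/\Lambda$. By convexity of $x\mapsto e^{-nx}$ on $[0,1]$,
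\[
\Prob\Big(\min_t\Psi(S_t)>a\Big)\le e^{-nx}\le1-x+e^{-n}\le P(\Psi>a)+p_0+e^{-n}.
\]
Integrate over $a$.
\end{proof}

Our lower bounds use the same hypercube. Fix a smooth $\varphi:\R^d\to[0,1]$ that equals one on a small cube and is supported in a compact subset of $(0,1)^d$ of volume at most $1/4$. Divide $[0,1]^d$ into $M=k^d$ equal cubes. Let $\varphi_j$ be the rescaled copy of $\varphi$ in the $j$th cube. It equals one on a cube $D_j$ of volume $c/M$. For $\omega\in\{-1,1\}^M$ put
\begin{equation}\label{eq:cube}
u_\omega=t\sum_{j=1}^M\omega_j\varphi_j .
\end{equation}
Then $u_\omega\in\Sigma(\gamma,r)$ as soon as $t\le c\,rk^{-\gamma}$. We write $d_H$ for the Hamming distance.

\begin{lemma}\label{lem:decode}
Let $X$ be uniform on $[0,1]^d$, let $I$ be an interval of finite positive length, and let $\Delta>0$. There is a map $\Gamma\mapsto\hat\omega(\Gamma)\in\{-1,1\}^M$ with the following property. If the law of $(X,Y)$ has a multiplier $\lambda^*$ with $\omega_j(\lambda^*-p(y|x))\ge\Delta$ on $D_j\times I$ for all $j$, then
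\[
\cE(\Gamma)\ge c\,\Delta\,L(I)\,d_H(\hat\omega(\Gamma),\omega)/M .
\]
\end{lemma}

\begin{proof}
Discard the output of $\Gamma$ with probability $(1-\ell/\cL(\Gamma))_+$. This makes it feasible, does not increase $\cE$, and uses only the design. Set $\hat\omega_j=-1$ if the average of $\Prob(y\in\Gamma(x,\zeta))$ over $D_j\times I$ is at least $1/2$, and $\hat\omega_j=1$ otherwise. The oracle contains $D_j\times I$ if $\omega_j=-1$ and avoids it if $\omega_j=1$. So each wrong coordinate contributes at least $c\Delta L(I)/M$ to the integral in~\eqref{eq:identity}.
\end{proof}

\section{Proof of Section~\ref{sec:procedure}}\label{app:main}

\subsection{Length control}

\begin{proof}[Proof of Proposition~\ref{prop:length}]
Condition on the candidates. For a candidate $\Gamma$, let $H$ be the distribution function of $L(\Gamma(X,\zeta))\in[0,\infty]$. Let $\Omega$ be the event that $\|\hat H-H\|_\infty\le\rho$ for all candidates. By (F1), $\Prob(\Omega)\ge1-2JTe^{-w}=1-e^{-n\eta^2}$. On $\Omega$, for $0<s\le1-\rho$,
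\begin{equation}\label{eq:quant}
H^{-1}(s)\le\hat H^{-1}(s+\rho),\qquad\hat H^{-1}(s)\le H^{-1}(s+\rho).
\end{equation}
Let $\Gamma'$ be the trimmed candidate. If $\hat b\le2\rho$ it is empty, hence feasible. Otherwise it keeps its output with probability $b'=\int\phi\,dH\in[\hat b-3\rho,\hat b-\rho]$. Since it keeps the shortest outputs,
\[
\cL(\Gamma')=\int_0^{b'}H^{-1}\le\int_\rho^{\hat b}\hat H^{-1}\le\ell .\qedhere
\]
\end{proof}

We also record the cost of trimming. Let $b=\min(1,\ell/\cL(\Gamma))$. As $H^{-1}$ is nondecreasing, $\int_0^bH^{-1}\le\ell$, and~\eqref{eq:quant} gives $\hat b\ge b-\rho$. So $\Gamma'$ discards its output with probability at most $1-b+4\rho$, including when it is empty. This argument involves only the design. Therefore, on $\Omega$, for every candidate and every noise density $g'$,
\begin{equation}\label{eq:trim}
\cE_{\theta,g'}(\Gamma')\le\cE_{\theta,g'}(\Gamma)+4\rho .
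\end{equation}
Finally, since $w\le Cn\eta^2/\tau$,
\begin{equation}\label{eq:sizes}
\sqrt{\frac wv}\le C\frac\eta\tau,\qquad\rho\le C\frac\eta\tau\sqrt{\frac n{n+N}} .
\end{equation}

\subsection{Excess-risk control}

The inequalities $\log n/\sqrt n\le\eta\le\tau\le1/16$ force $n$ to be large. In particular $\tau n\ge2$ and $e^{-n\eta^2}\le1/n\le\eta^2$.

\begin{proof}[Proof of Proposition~\ref{prop:blackbox}]
Fix $\theta$ and $g\in\cK_j$. Let $\Gamma_{j,1},\dots,\Gamma_{j,T}$ be the candidates produced by $\cA_j$. The main step is to show that
\begin{equation}\label{eq:key}
\E_{\theta,g}\min_{t\le T}\cE_{\theta,g_j}(\Gamma_{j,t})\le\E_{\theta,g_j}\big[\cE_{\theta,g_j}(\cA_j)\big]+\frac Cn .
\end{equation}

\emph{An ideal subsample.} Put
\[
\tilde g=\min\{g_j,(1+\tau)g\},\qquad\kappa=1-\int\tilde g,\qquad\pi=q\,\tilde g/g\in[0,1].
\]
By~\eqref{eq:cells}, $\kappa\le5n^{-2}\le2\tau$. Let $S^*$ keep each training observation $i$ independently with probability $\pi(\varepsilon_i)$. Its size is binomial, with mean
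\[
(n-2v)\,q\,(1-\kappa)\ge(1-5\tau)n-2\ge m+\tau n .
\]
By Hoeffding's inequality, $\Prob(|S^*|<m)\le e^{-2\tau^2n}\le1/n$.

The decision to keep an observation depends only on its noise, which is independent of its feature. So, given the index set $S^*$, the kept observations are i.i.d.\ with the same $\theta$ and with noise density $\tilde g/(1-\kappa)$. This density is within total variation $\kappa$ of $g_j$.

For a subset $S$, let $\Psi(S)$ be the value of $\cE_{\theta,g_j}$ at the candidate that $\cA_j$ produces from $S$. We have shown that
\begin{equation}\label{eq:ideal}
\E\Psi(S^*)\le\E_{\theta,g_j}\big[\cE_{\theta,g_j}(\cA_j)\big]+2/n+2m\kappa .
\end{equation}

\emph{Comparison with blind subsampling.} Given the training sample, let $P$ be the law of $S^*$, and let $Q$ be the law of the subsets in Step~2. Any internal randomness of $\cA_j$ is attached to the subset and has the same law under $P$ and $Q$. Averaging over both the sample and $S^*$, and using $q/(1-q)=1/\tau$,
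\[
\E\Big[\frac{dP}{dQ}(S^*)\Big]=\Big(1+\frac{\E(\pi(\varepsilon)-q)^2}{q(1-q)}\Big)^{n-2v}=\Big(1+\frac1\tau\int_{\{g>0\}}\frac{(\tilde g-g)^2}{g}\Big)^{n-2v}.
\]
Pointwise, $(\sqrt{\tilde g}+\sqrt g)^2\le5g$ and $|\sqrt{\tilde g}-\sqrt g|\le|\sqrt{g_j}-\sqrt g|$. The last integral is therefore at most $5\eta^2$. With $\Lambda=n\exp(5n\eta^2/\tau)$, Markov's inequality gives
\begin{equation}\label{eq:lr}
\Prob\Big(\frac{dP}{dQ}(S^*)>\Lambda\Big)\le\frac1n .
\end{equation}
Apply Lemma~\ref{lem:sampling} conditionally on the training sample and take expectations. Together with~\eqref{eq:ideal} and~\eqref{eq:lr}, this proves~\eqref{eq:key}.

\emph{Selection.} By Hoeffding's inequality, with probability at least $1-e^{-n\eta^2}$ the validation error rates of all trimmed candidates are within $\sqrt{w/(2v)}$ of their means. On this event and $\Omega$, all trimmed candidates are feasible, and~\eqref{eq:cont} and~\eqref{eq:trim} give
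\[
\cE_{\theta,g}(\hat\Gamma)\le\min_t\cE_{\theta,g_j}(\Gamma_{j,t})+2\eta+4\rho+2\sqrt{w/(2v)} .
\]
Outside these events, use $\cE\le2$. The result follows from~\eqref{eq:key} and~\eqref{eq:sizes}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:blackbox} to the cell that contains $g$ and use~\eqref{eq:choice}. By Lemma~\ref{lem:unimodal}, $\eta=Cn^{-1/3}$ satisfies~\eqref{eq:resolution} for $\cU_B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
Let $\Gamma$ be feasible, $\cE=\cE_{\theta,g}(\Gamma)\le1$, and $V=P_{\theta,g}(Y\in\Gamma\triangle\Gamma^*)$. By~\eqref{eq:identity} and Assumption~\ref{ass:margin}, for $0<t\le t_0$,
\[
V\le\cE+\lambda^*\E L(\Gamma\triangle\Gamma^*)\le\cE+\ell^{-1}\big(c_0t^\alpha+\cE/t\big).
\]
Take $t=t_0\cE^{1/(1+\alpha)}$, or let $t\to0$ if $\cE=0$. This gives $V\le C\cE^{\alpha/(1+\alpha)}$. Put $\Delta=(\eta/\tau)^{(2+2\alpha)/(2+\alpha)}$. By Young's inequality, for each constant $C_1$,
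\begin{equation}\label{eq:young}
C_1\big[(\eta/\tau)\sqrt V+(\eta/\tau)^2\big]\le\cE/5+C\Delta .
\end{equation}

The oracle $\Gamma^*$ for $g$ is also feasible for $g_j$. By the Cauchy--Schwarz inequality on $\Gamma\triangle\Gamma^*$, replacing $g$ by $g_j$ changes $\err(\Gamma)-\err(\Gamma^*)$ by at most $\eta(2\sqrt V+\eta)$. Hence~\eqref{eq:young} gives
\[
\cE_{\theta,g}(\Gamma)\le\tfrac54\,\cE_{\theta,g_j}(\Gamma)+C\Delta .
\]

By Bernstein's inequality, with probability at least $1-e^{-n\eta^2}$, the validation estimate of $\err(\Gamma')-\err(\Gamma^*)$ is accurate to $C(\sqrt{Vw/v}+w/v)$ for every trimmed candidate $\Gamma'$, with $V$ computed for $\Gamma'$. On this event and $\Omega$, \eqref{eq:sizes} and~\eqref{eq:young} give
\[
\cE_{\theta,g}(\hat\Gamma)\le\tfrac32\min_{\Gamma'}\cE_{\theta,g}(\Gamma')+C\Delta .
\]
Combine the last two displays with~\eqref{eq:trim}, \eqref{eq:sizes}, \eqref{eq:key} and~\eqref{eq:choice}.
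\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $f=0$, multiplying $\varepsilon$ and $\ell$ by the same constant leaves all risks unchanged. We may therefore take $\ell=1/2$. Use~\eqref{eq:cube} with $k=\lceil(nr^2)^{1/(2\gamma+d)}\rceil$ and $t=c_1rk^{-\gamma}$, where $c_1\le1/2$ is small. Put $\sigma_\omega=e^{u_\omega}$ and $K=\lceil(32n^2/M)^{1/5}\rceil$. Then
\begin{equation}\label{eq:params}
t\asymp t_n,\qquad nt^2\le c_1^2M,\qquad M\asymp nt_n^2=(r/t_n)^{d/\gamma},\qquad Kt_n\asymp(n^{1/3}t_n)^{3/5}.
\end{equation}

\emph{The noise family.} Let $g_\circ(z)=\frac12\min(1,z^{-2})\one_{\{z\ge0\}}$ and $\psi(s)=-\operatorname{sgn}(s)(1/4-|s|)_+$. For $\xi\in[1/4,3/4]^K$ define
\[
g_\xi(z)=g_\circ(z)+\frac1{8K}\sum_{i=0}^{K-1}\psi\big(K(z-1)-i-\xi_i\big),
\]
and let $\cG^\circ$ be the set of these functions. The $i$th term has integral zero and is supported in $I_i=[1+i/K,1+(i+1)/K]$. It has slope $0$ or $1/8$, apart from one downward jump of size $1/(16K)$. On $(1,2)$ we have $g_\circ'\le-1/8$. So $g_\xi$ is a density, nonincreasing on $[0,\infty)$, equal to $1/2$ on $[0,1]$ and at least $1/8$ on $[0,2]$. Its moment of order $1/2$ is bounded, so it belongs to $\cU_B$.

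\emph{Proof of (i).} Under $(\sigma_\omega,g_\xi)$, the set $\{p(\cdot|x)>1/2\}$ has length at most $2$. Where $u_\omega(x)=0$, it is empty and $\{p(\cdot|x)\ge1/2\}$ contains $[0,1]$. Since $\Prob(u_\omega(X)\ne0)\le1/4$, the expected lengths of these two sets are at most $1/2$ and at least $3/4$. Hence $\lambda^*=1/2$ is a multiplier in the sense of~\eqref{eq:oracle}. On $D_j\times[0,1/2]$ we have $p=e^{-t\omega_j}/2$. Lemma~\ref{lem:decode} with $\Delta=t/4$ turns any procedure into an estimator $\hat\omega$ such that
\begin{equation}\label{eq:hamming}
\cE(\hat\Gamma)\ge c\,t\,d_H(\hat\omega,\omega)/M\qquad\text{for all }\omega,\xi .
\end{equation}

Draw $\omega$ and $\xi$ independently and uniformly, and let $\bar g=\E_\xi g_\xi$. Averaging over $\xi$ removes the jumps: the function $s\mapsto\E\psi(s-\xi_0)$ is $1$-Lipschitz. So $x\mapsto\log\bar g(e^x)$ is Lipschitz on $\R$ with an absolute constant. Consider three joint laws of $\omega$ and the data:
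\begin{itemize}
\item under $\Prob_2$, the scale is $\sigma_\omega$ and the noise density is the random $g_\xi$;
\item under $\Prob_1$, the scale is $\sigma_\omega$ and the noise density is $\bar g$;
\item under $\Prob_0$, the scale is $1$ and the noise density is $\bar g$.
\end{itemize}
For one observation, the likelihood ratio between the last two laws is $1+O(t)$, with mean one. For small $c_1$, it follows that
\[
\E_0\big[(d\Prob_1/d\Prob_0)^2\big]\le e^{Cnt^2}\le e^{M/32}.
\]
Next, divide the labels by $\sigma_\omega(X_i)$ and let $\xi'$ be an independent copy of $\xi$. Then
\[
\E_1\big[(d\Prob_2/d\Prob_1)^2\big]=\E_{\xi,\xi'}\Big(\int\frac{g_\xi g_{\xi'}}{\bar g}\Big)^n=\E\Big(1+\sum_iW_i\Big)^n,\qquad W_i=\int_{I_i}\frac{(g_\xi-\bar g)(g_{\xi'}-\bar g)}{\bar g}.
\]
The $W_i$ are independent, centered and bounded in absolute value by $K^{-3}$. By Hoeffding's lemma, the last expectation is at most $\E e^{n\sum_iW_i}\le e^{n^2/K^5}\le e^{M/32}$.

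Let $F=\{d_H(\hat\omega,\omega)\le M/4\}$. Under $\Prob_0$ the data are independent of $\omega$, so $\Prob_0(F)\le e^{-M/8}$. Two applications of the Cauchy--Schwarz inequality give $\Prob_1(F)\le e^{-3M/64}$ and then $\Prob_2(F)\le e^{-M/128}$. By~\eqref{eq:hamming}, the average risk over $(\omega,\xi)$ is at least $ct$. This proves (i).

\emph{Proof of (ii).} Fix $g=g_\xi$, and let $h_u$ be the Hellinger distance between the laws of $\varepsilon$ and $e^u\varepsilon$. We claim that, with absolute constants,
\begin{equation}\label{eq:hell}
c\,|u|/K\le h_u^2\le C\big(|u|/K+u^2\big)\qquad\text{for }|u|\le2 .
\end{equation}
The density $\mu(x)=e^xg(e^x)$ of $\log\varepsilon$ is bounded, and it is bounded below on $[-3,3]$. The function $\log\mu$ is $C$-Lipschitz between $K$ jumps. These lie in $[0,\log2]$, have size of order $1/K$, and are at least $c/K$ apart. Let $U$ be the set of $x$ for which a jump lies between $x-u$ and $x$. Then $L(U)\le K|u|$ and
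\[
|\log\mu(x)-\log\mu(x-u)|\le C|u|+(C/K)\one_U(x).
\]
Squaring and integrating against $\mu$ gives the upper bound in~\eqref{eq:hell}.

If $|u|\le c_2/K$ with $c_2$ small, then $L(U)=K|u|$ and the left-hand side above is at least $c/K$ on $U$. Hence $h_u^2\ge c|u|/K$. If $|u|>c_2/K$, we use that on $[0,e^{-2}]$ the densities of $\varepsilon$ and $e^u\varepsilon$ are $1/2$ and $e^{-u}/2$. This gives $h_u^2\ge cu^2\ge c|u|/K$ and proves~\eqref{eq:hell}.

Apply (F3) to the laws with noise $g$ and with $\log\sigma$ in a $\nu$-net of $\Sigma(\gamma,r)$, where $\nu\le r$. Let $\hat\sigma$ be the selected scale, and output the optimal predictor for the selected law. By~\eqref{eq:cont} and Lemma~\ref{lem:unimodal}, its excess risk is at most $C\int|\log\hat\sigma-\log\sigma|$. By~\eqref{eq:hell} and (F2),
\[
\Rk_m(\cM_0,g)\le CK\Big[\frac\nu K+\nu^2+\frac{(r/\nu)^{d/\gamma}}{m}\Big].
\]
Since $\gamma\ge d$ and $r\le1$, the number $s=n^{1/3}t_n$ is at most one. Take $\nu=s^{3/10}t_n\le r$. By~\eqref{eq:params}, $K\nu\le C$ and
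\[
\frac{K(r/\nu)^{d/\gamma}}{m}\le\frac{K\,nt_n^2\,s^{-3/10}}{m}\le C\,\frac nm\,s^{3/10}t_n .\qedhere
\]
\end{proof}

\subsection{Rates of convergence}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
\emph{A finite set of rules.} For $1\le i\le n$ and $s>0$, let $\lambda_i=i/(n\ell)$ and let $I_i(s)$ be the interval $\{y:s^{-1}g(y/s)\ge\lambda_i\}$. A \emph{rule} $I$ outputs $I_{i-1}(s)$ with probability $a$ and $I_i(s)$ otherwise. Here $a$ is a multiple of $1/n$ in $[0,1]$, and $a=0$ if $i=1$.

We claim that for any $\theta$, some rule makes $f+I(\sigma)$ feasible with excess risk at most $2/n$. Let $\cL_i$ and $p_i$ be the expected length and the coverage probability of $f+I_i(\sigma)$. Since $\cL_n\le1/\lambda_n=\ell$, there is a first $i$ with $\cL_i\le\ell$. The level set at $\lambda_i$ maximizes coverage minus $\lambda_i$ times expected length. So no feasible predictor has coverage above $p_i+\lambda_i(\ell-\cL_i)$. If $i=1$, the claim follows. Otherwise, the mixture of $I_{i-1}$ and $I_i$ with expected length $\ell$ has coverage at least $p_i+\lambda_{i-1}(\ell-\cL_i)$, which loses at most $1/n$. Rounding its weight down loses at most another $1/n$.

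\emph{The procedure.} Let $\cF_i\subset\cF$ be a smallest $2^{-i}$-net. Split the sample into three parts of comparable size. Consider all pairs $(\tilde\sigma,I)$, where $\log\tilde\sigma$ is in a smallest $\nu$-net of $\cS$ and $I$ is a rule. For each pair, choose $\hat f\in\cF_k$ that minimizes the number of errors of $\hat f+I(\tilde\sigma)$ on the first part. Apply Steps~3 and~4 to these candidates on the other two parts, with $w=C(H_\cS(\nu)+\log n)$. By~\eqref{eq:trim} and Hoeffding's inequality, these steps cost at most $C\sqrt{w/n}$ in expectation. It remains to exhibit one good candidate.

Let $\log\tilde\sigma$ and $\tilde f\in\cF_k$ be net points closest to $\log\sigma$ and $f$. Let $I$ be the rule given by the claim for $(P_X,\tilde f,\tilde\sigma)$. By~\eqref{eq:cont} and Lemma~\ref{lem:unimodal},
\[
\cE_{\theta,g}\big(\tilde f+I(\tilde\sigma)\big)\le2/n+C(\nu+2^{-k}).
\]
The predictor $f'+I(\tilde\sigma)$ is feasible for every $f'$. Let $Z(f')$ be its empirical error rate minus its error rate. Replacing $\tilde f$ by $\hat f$ costs at most $2\max_{\cF_k}|Z|$.

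Link each element of $\cF_i$ to a closest element of $\cF_{i-1}$. The corresponding intervals differ in a set of length at most $4\cdot2^{-i}$, and the conditional density is at most $eB$. So the two error indicators differ with probability at most $C2^{-i}$. By Bernstein's inequality and a union bound, the expected maximum of the absolute increments of $Z$ along the links of level $i$ is at most
\[
C\Big(\sqrt{2^{-i}H_\cF(2^{-i})/n}+H_\cF(2^{-i})/n\Big).
\]
The same bound with $i=0$ holds for $\E\max_{\cF_0}|Z|$. Summing over $i$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
In Proposition~\ref{prop:known}, take $\nu=n^{-\gamma/(2\gamma+d)}$ and $2^{-k}\asymp n^{-\beta/(\beta+d)}$. By (F2), the sum over $i$ is at most $C(2^{-k}+\log n/\sqrt n)$. So the known-noise risk is at most $C(2^{-k}+\nu)$, uniformly over $\cU_B$. Since $\gamma\le d$, we have $n^{-1/3}\le\nu$, and Theorem~\ref{thm:main} gives the upper bound.

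The lower bound $n^{-\gamma/(2\gamma+d)}$ is Theorem~\ref{thm:lower}(i) with $r=1$. For the other term we use the classical boundary construction~\cite{KT}. Let $X$ be uniform, $\sigma=1$, and $\varepsilon$ uniform on $[0,\ell]$. Let $f=u_\omega$ as in~\eqref{eq:cube}, with $k=\lceil n^{1/(\beta+d)}\rceil$ and $t=c_1k^{-\beta}\le\ell/2$. Then $\Gamma^*=[f,f+\ell]$, and $\lambda^*=1/(2\ell)$ is a multiplier. Lemma~\ref{lem:decode} with $I=(-t,t)$ and $\Delta=1/(2\ell)$ gives $\cE\ge c\,t\,d_H(\hat\omega,\omega)/M$.

Changing one coordinate of $\omega$ changes the law of the sample by at most $2nt/(\ell M)$ in total variation. This is at most $1/2$ for small $c_1$. By Assouad's lemma~\cite[Theorem~2.12]{Tsy}, $\max_\omega\E\,d_H(\hat\omega,\omega)\ge M/4$. The minimax risk is thus at least $ct\asymp n^{-\beta/(\beta+d)}$.
\end{proof}

\section{Proof of Section~\ref{sec:ext}}\label{app:ext}

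\begin{proof}[Proof of Theorem~\ref{thm:general}]
Again we may assume $\eta\le\tau$. Partition $\cG$ into at most $e^{n\eta^2}$ cells of diameter at most $\eta$, and choose $g_j,\cA_j$ as in~\eqref{eq:choice}. We make two changes to Step~2. In each subsample, each of the $m$ labels is independently shifted by a standard Cauchy variable with probability $1/n$. The number of subsamples is $T=\lceil\exp(C_1n\eta^2\log n/\tau)\rceil$, with $C_1$ large. Proposition~\ref{prop:length} is unaffected.

Define $\tilde g$, $\kappa$ and $S^*$ as in the proof of Proposition~\ref{prop:blackbox}. For $a,b\ge0$,
\[
a-(1+\tau)b=(\sqrt a-\sqrt b)^2+2\sqrt b\,(\sqrt a-\sqrt b)-\tau b\le(1+1/\tau)(\sqrt a-\sqrt b)^2 .
\]
Hence $\kappa\le2\eta^2/\tau\le2\tau$. So the bound on $\Prob(|S^*|<m)$ and~\eqref{eq:lr} still hold.

In the ideal subsample, now replace each of the $m$ labels, independently with probability $\kappa$, by $f(X_i)+\sigma(X_i)\varepsilon_i'$. Here $\varepsilon_i'$ is drawn independently from the density $(g_j-\tilde g)/\kappa$. Given $|S^*|\ge m$, the result is exactly an i.i.d.\ sample from $P_{\theta,g_j}$.

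We bound the likelihood ratio of this replacement with respect to the Cauchy perturbation. The unchanged labels together contribute a factor of at most $(1-1/n)^{-n}\le4$. With probability at least $1-2/n$, all old and new noise values are at most $A=(Bn^2)^B$ in absolute value. On that event the Cauchy density at each required shift is at least $1/(4+16B^2A^2)$. Each changed label then contributes a factor of at most $nB^2(4+16B^2A^2)\le n^C$. By Chernoff's bound, at most $12n\eta^2/\tau$ labels are changed, with probability at least $1-1/n$.

Together with~\eqref{eq:lr}, the total likelihood ratio is at most $T/n$ with probability at least $1-4/n$, if $C_1$ is large enough. Lemma~\ref{lem:sampling} therefore gives~\eqref{eq:key}. The selection argument is unchanged, except that now $w\le Cn\eta^2\log n/\tau$.
\end{proof}

\end{document}
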